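# Recursion at vertices can replace hyperplane activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized intersection cuts (GICs) aim to deliver in one round a strength that standard intersection cuts (SICs) often fail to reach in many. We ask whether this weakness is inherent when SICs may be read only at vertices of the current relaxation. For split disjunctions it is not: finitely many such cuts produce the disjunctive hull exactly, and hence imply every GIC from the split. It follows that Gomory mixed-integer cuts from feasible simplex tableaux generate the convex hull of every bounded mixed 0-1 program in finitely many steps. Any single split cut can be derived in polynomially many steps once one redundant inequality is appended. For an arbitrary convex set, shortened SICs at vertices approximate every GIC to any accuracy, although an exact derivation may not exist.

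## 1 Introduction

Cuts read from a simplex tableau are cheap, but their effect fades when they are applied round after round. Balas and Margot [6] proposed *generalized intersection cuts* (GICs) as a nonrecursive alternative, and Kazachkov, Nadarajah, Balas, and Margot [13] made them practical through partial hyperplane activation. On one instance in [13], fifty rounds of standard cuts fall short of two rounds of GICs. This raises a basic question. Does activation reach inequalities that tableau cuts cannot reach at all, or have the tableau cuts been taken at the wrong vertices?

Let $P\subseteq\mathbb R^n$ be a polytope, and let $P_I$ be the set of its points that satisfy the integrality restrictions. For a closed convex set $S$, write
$$P^S:=\operatorname{conv}(P\setminus\operatorname{int}S).$$
A *standard intersection cut* (SIC) [4, 19] is obtained by intersecting the rays of a basis cone with the boundary of $S$. A GIC first tightens the cone by activating further hyperplanes of $P$. Every GIC is valid for $P^S$ [13], so $P^S$ is the most that activation can achieve. We call a SIC a *vertex cut* if its basis is feasible for the current relaxation, including all earlier cuts.

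Our main result is that, when $S$ is a split, a finite sequence of vertex cuts turns $P$ into $P^S$. No cut is weakened, aggregated, or discarded. We deduce that Gomory mixed-integer cuts from feasible tableaux suffice to obtain $\operatorname{conv}(P_I)$ for every bounded mixed 0-1 program.

The difficulty is that the procedure is not monotone. A cut destroys vertices, and with them the cuts they would have provided, while the new vertices may give much shallower ones. We address this by working on one face of the boundary section at a time. Every cut made for that face contains it, and permanently rules out one subset of the constraints that do not contain it.

We also treat efficiency and more general sets. Any prescribed split cut can be derived by polynomially many vertex cuts once the linear programming bound on its left-hand side is recorded as a redundant row. For arbitrary convex $S$, we can come arbitrarily close to $P^S$ if the steps along the rays may be shortened.

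Earlier results of this kind use more powerful cuts or stronger assumptions. SICs from *all* bases, including infeasible ones, describe $P^S$ for a split [1, 7]. The mixed 0-1 hull can be generated recursively by mixed-integer rounding of arbitrary aggregations [15], or by lift-and-project cuts [5], which also give convergence for general integer variables [16]. Gomory's algorithm [12] uses feasible tableaux, but its finiteness requires an objective that is integral on $P_I$, as does the recent method of Lee [14]. Closures restricted to feasible bases are compared with other closures in [9], and [10] shows that some of them lack the hereditary property on which finite-rank proofs usually rest. We know of no earlier proof that vertex cuts recover the hull of a single split.

Section 2 fixes notation, and Section 3 proves the main theorem and its consequences. Section 4 gives the polynomial derivation. Section 5 covers general convex sets, and Section 6 summarizes.

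## 2 Intersection cuts at vertices

Throughout, $P$ is the bounded solution set of a finite system of inequalities $s_j(x)\ge0$, where each $s_j$ is affine. We assume neither full dimension nor nondegeneracy, and the data may be real unless stated otherwise. Inequalities are called *independent* if their linear parts are linearly independent.

A *basis* $N$ is a set of $n$ independent inequalities. It defines a cone $C_N$ with apex $v$ and rays $r^j$, $j\in N$, scaled so that $s_j(v+r^j)=1$. The basis is *feasible* if $v\in P$. We often use the fact that minimizing an affine function over a nonempty polytope admits an *optimal basis*. This is a feasible basis for which the function minus its minimum is a nonnegative combination of the $s_j$, $j\in N$.

If $v\in\operatorname{int}S$, let $\tau_j:=\sup\{\tau: v+\tau r^j\in S\}\in(0,\infty]$. The SIC from $N$ and $S$ is
$$\sum_{j\in N}s_j(x)/\tau_j\ge1. \tag{1}$$
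It is valid for $P^S$ and violated by $v$.

**Definition 1.** A *vertex cut* is a SIC from a feasible basis. A *shortened cut* is obtained from a vertex cut by replacing each $\tau_j$ with a value in $(0,\tau_j]$. In a *sequence* of such cuts, each cut joins the system before the next basis is chosen.

A *split* is a set $S=\{x:0\le y(x)\le1\}$ with $y$ affine and nonconstant. Its two *boundary sections* are
$$F_0:=P\cap\{y=0\},\qquad F_1:=P\cap\{y=1\}.$$
Cuts from $S$ leave $F_0$, $F_1$, and $P^S$ unchanged.

**Lemma 2.** *Let $N$ be a basis with apex $v$ and $t:=y(v)\in(0,1)$. Write $y-t=U-D$, where $U$ and $D$ are nonnegative combinations of disjoint subsets of $\{s_j:j\in N\}$. Then the SIC from $N$ and the split is*
$$D\ge t(1-y). \tag{2}$$

*Proof.* Inequality (1) reads $U/(1-t)+D/t\ge1$. Substitute $U=D+y-t$ and multiply by $t(1-t)$. ∎

**Lemma 3.** *If $P$ meets the interior of the split and $F_0$ or $F_1$ is empty, then one vertex cut turns $P$ into $P^S$.*

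*Proof.* By symmetry, assume $F_0=\emptyset$. By convexity, the minimum of $y$ on $P$ lies in $(0,1)$. An optimal basis has $D=0$, so (2) is $y\ge1$. ∎

## 3 Recursion for split disjunctions

Fix a split $S$ with $F_0\neq\emptyset$. Let $\widehat P:=P\cap S$ and $K:=\operatorname{conv}(F_0\cup F_1)$. As cuts are added, $\widehat P$ shrinks but always contains $K$.

### 3.1 Settled faces

**Definition 4.** Let $G$ be a nonempty face of $F_0$. A *fin* over $G$ is a face of $\widehat P$ that has $G$ as a facet and is not contained in $F_0$. Its *height* is the maximum of $y$ on it. The face $G$ is *settled* if every fin over $G$ has height $1$.

**Lemma 5.** *Let $g$ lie in the relative interior of $G$. Then $G$ is settled if and only if $\operatorname{cone}(\widehat P-g)=\operatorname{cone}(K-g)$. In particular, a settled face stays settled when cuts from $S$ are added.*

*Proof.* The cone $T:=\operatorname{cone}(\widehat P-g)$ is generated by $G-g$ together with one vector $q-g$ for each face $E$ of $\widehat P$ having $G$ as a facet. The point $q$ may be chosen anywhere in $E\setminus G$. If $G$ is settled, each $q$ can be chosen in $F_0\cup F_1$, so $T=\operatorname{cone}(K-g)$.

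Conversely, suppose the two cones are equal. The face of $T$ corresponding to a fin $E$ is then generated by the vectors $q-g$ with $q\in E\cap(F_0\cup F_1)$. These points cannot all have $y=0$, so $E$ meets $F_1$.

The last claim holds because $\widehat P$ shrinks and continues to contain $K$. ∎

### 3.2 Algorithm and validity

A planar example shows the intended behavior. Let
$$P=\{(y,z):0\le z\le\min(4y,\,1,\,4-4y)\},$$
so that $F_0$ is the origin. The lowest fin is the edge ending at $(1/4,1)$, where the vertex cut is $z\le y$. This cut passes through the origin and creates a fin ending at $(4/5,4/5)$. The vertex cut there is $z\le0$, which gives $P^S$.

In higher dimensions, the cut at the top of a fin can involve the constraints through $G$ with either sign. Settling the larger faces first, and always choosing a lowest fin, lets us control these signs.

**Algorithm 1** (The hull of a split by vertex cuts)

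1. If $P$ misses $\operatorname{int}S$, stop. If $F_0=\emptyset$, add the cut of Lemma 3 and stop.
2. Process the nonempty faces $G$ of $F_0$, including $F_0$ itself, in order of nonincreasing dimension. While $G$ is not settled, choose a fin of least height over $G$ and add the vertex cut given by Lemma 7.

**Theorem 6.** *For every polytope $P\subseteq\mathbb R^n$ given by $m$ inequalities and every split $S$, Algorithm 1 turns $P$ into $P^S$ by a finite sequence of vertex cuts. It can be run with $m^{O(n^2)}$ cuts.*

The proof rests on the following lemma.

**Lemma 7.** *Suppose that every face of $F_0$ properly containing $G$ is settled, and that a fin $E$ of least height over $G$ has height $t<1$. Then there is a vertex cut of the form*
$$\sum_{j\in B}\lambda_js_j\ge t(1-y),\qquad\lambda\ge0,\quad |B|\le n, \tag{3}$$
*with the following properties.*

1. *The inequalities in $B$ are all tight at a point $v\in P$ with $y(v)=t$.*
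2. *No inequality in $B$ is tight on all of $G$.*
3. *The cut is tight on all of $G$.*

*Proof.* Let $A:=\operatorname{aff}E$. The relative interior of $E$ lies in $\operatorname{int}S$, so $A$ is defined by the inequalities of the system that are tight on $E$. Since $t<1$, convexity shows that $t$ is also the maximum of $y$ on $P\cap A$.

Take an optimal basis for this maximization within the affine space $A$. It is a set $B$ of $\dim E$ inequalities, independent on $A$ and tight at a vertex $v$ with $y(v)=t$, such that
$$D:=\sum_{j\in B}\lambda_js_j\quad\text{equals }t-y\text{ on }A$$
for some $\lambda\ge0$. This gives property 1. An inequality tight on both $G$ and $v$ vanishes on $\operatorname{aff}(G\cup\{v\})=A$, so it cannot belong to $B$. This gives property 2. Property 3 holds because $D=t$ and $y=0$ on $G$.

It remains to show that (3) is a vertex cut. Define the affine function $U:=D+y-t$ on $\mathbb R^n$. It vanishes on $A$. We claim that $U\ge0$ on every face $E'$ of $\widehat P$ that has $E$ as a facet.

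Exactly two faces lie strictly between $G$ and $E'$. One is $E$. Call the other $E''$. In each of the following two cases, we find a point $q\in E'\setminus E$ with $y(q)\ge t$.

* If $E''\not\subseteq F_0$, then $E''$ is a fin over $G$. By the choice of $E$, it contains a point $q$ with $y(q)\ge t$. This point is not in $E$, since $E\cap E''=G$.
* If $E''\subseteq F_0$, then $E'$ is a fin over the settled face $E''$. It contains a point $q$ with $y(q)=1$, which is not in $E$.

Because $q\in P$, we have $U(q)=D(q)+y(q)-t\ge0$. The space $A$ is a hyperplane of $\operatorname{aff}E'$ with $E'$ on one side, and $q\notin A$. The claim follows.

The tangent cone of $\widehat P$ at a relative interior point of $E$ is generated by the directions of $A$ and the directions into these faces $E'$. Hence $U$ is nonnegative on that cone, which is defined by the inequalities tight on $E$. By Farkas' lemma and Carathéodory's theorem,
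$$U=\sum_{j\in J}\mu_js_j,\qquad\mu\ge0,$$
for an independent set $J$ of inequalities tight on $E$. Enlarge $J$, using zero coefficients, to $n-\dim E$ independent inequalities tight on $E$.

Then $J\cup B$ is a feasible basis with apex $v$, and $y-t=U-D$. By Lemma 2, its SIC is (3). ∎

*Proof of Theorem 6.* Step 1 is correct by Lemma 3. In step 2, call the cuts made for one face $G$ a *phase*. By Lemma 5, the faces treated earlier remain settled, so Lemma 7 applies throughout the phase.

*Each phase is finite.* Suppose the system has $m_G$ inequalities when the phase begins. Every cut of the phase is tight on $G$. By property 2, each set $B$ therefore consists of inequalities among the initial $m_G$. Once (3) is added, no point with $y<1$ at which all of $B$ is tight remains feasible. By property 1, the same set $B$ cannot occur again. As $|B|=\dim G+1\le n$, the phase has at most $m_G^{\,n}$ cuts.

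*The final polytope is $P^S$.* Suppose it has a vertex in $\operatorname{int}S$, and let $v$ be one with the least value of $y$. Since $F_0\ne\emptyset$, some edge of $\widehat P$ joins $v$ to a vertex with smaller $y$. By the choice of $v$, that vertex lies in $F_0$. The edge is then a fin of height less than $1$ over a settled face, a contradiction. Thus every vertex lies outside $\operatorname{int}S$, and the final polytope is contained in $P^S$. The reverse inclusion holds because the cuts are valid.

*The number of cuts.* We run each phase on a small subsystem that describes the current polytope. A feasible basis of such a subsystem is a feasible basis of the whole system.

The cuts of the phase for $G$ are valid for $K$ and tight at $g$, so they are valid for $g+\operatorname{cone}(K-g)$. By Lemma 5, the effect of the phase on $\widehat P$ is exactly to intersect it with this cone. Between phases, $\widehat P$ is therefore described by the original inequalities, the two sides of $S$, and part of a fixed description of $K$.

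Each of $F_0$ and $F_1$ has at most $(m+1)^n$ nonempty faces. Each facet of $K$ is the convex hull of one face of each, possibly empty. Hence $\widehat P$ has $m^{O(n)}$ facets between phases. To describe it, we need one inequality per facet and at most $2n$ for the affine hull. Those of them that belong to the system, together with the original $m$, describe the current $P$, since nothing outside $S$ has been cut. Thus we may take $m_G=m^{O(n)}$, and there are at most $(m+1)^n$ phases. ∎

### 3.3 Gomory mixed-integer cuts

Consider a mixed 0-1 program whose system includes the bounds $0\le x_k\le1$ on the binary variables $x_1,\dots,x_p$. Let $N$ be a feasible basis at which $x_k$ is fractional. The *Gomory mixed-integer* (GMI) cut from the row of $x_k$ is valid for $P_I$. It has the coefficients of (1), for the split $0\le x_k\le1$, on all continuous nonbasic variables, and strengthened coefficients on the integer ones [12]. We treat the slacks of the binary bounds as integer and all other slacks as continuous.

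The strengthening changes which vertices appear later, so it needs a separate argument.

**Theorem 8.** *For every bounded mixed 0-1 program, a finite sequence of GMI cuts, each from a feasible basis of the current system, turns $P$ into $\operatorname{conv}(P_I)$. The same holds for unstrengthened vertex cuts.*

*Proof.* By sequential convexification [5], replacing $P$ with $P^S$ for the splits $0\le x_k\le1$, $k=1,\dots,p$, in turn yields $\operatorname{conv}(P_I)$. Theorem 6 then gives the second statement.

For the first, process the nonempty faces $Q$ of $[0,1]^p$ in order of nondecreasing dimension. Let $A_Q:=\operatorname{aff}(Q)\times\mathbb R^{n-p}$. We arrange that, after $Q$ is processed,
$$P\cap A_Q=\operatorname{conv}(P_I\cap A_Q).$$
Later cuts preserve this equality because they are valid for $P_I$. It holds from the start when $Q$ is a point.

For a larger face $Q$, apply the second statement to the system restricted to $A_Q$. Each step uses a feasible basis $N'$ in $A_Q$ whose apex $v$ has a fractional binary coordinate. No binary bound belongs to $N'$. Indeed, the bounds of the fixed variables are constant on $A_Q$. If a bound of a free variable were tight at $v$, then $v$ would be a vertex of $P\cap A_{Q'}$ for a proper face $Q'$ of $Q$, and would lie in $P_I$.

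Add to $N'$ the bounds that define $Q$. This gives a feasible basis of the full system whose integer nonbasic variables all vanish on $A_Q$. Its GMI cut therefore agrees on $A_Q$ with the vertex cut from $N'$. So the sequence in $A_Q$ is realized by GMI cuts. The case $Q=[0,1]^p$ completes the proof. ∎

For general integer variables, consider the splits $\{\pi_0\le\pi^\top x\le\pi_0+1\}$ with $(\pi,\pi_0)$ integral and $\pi\neq0$ supported on the integer variables. The *split closure* is the intersection of $P^S$ over all of them. An inequality has *finite split rank* if it is valid for some iterate of this closure.

**Corollary 9.** *Let $P$ be a rational polytope. An inequality is implied by the system after some finite sequence of vertex cuts from these splits if and only if it has finite split rank. For every $\varepsilon>0$, some such sequence leaves only points within distance $\varepsilon$ of $\operatorname{conv}(P_I)$.*

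*Proof.* The split closure of a rational polytope is a rational polytope, and is the intersection of finitely many sets $P^S$ [8, 3]. The map $P\mapsto P^S$ is monotone. Applying Theorem 6 to these splits in turn, and repeating for each iterate, therefore gives a subset of any prescribed iterate. Conversely, $r$ vertex cuts leave a polytope containing the $r$th iterate. The last claim holds because the iterates converge to $\operatorname{conv}(P_I)$ in the Hausdorff metric [16, 11]. ∎

## 4 Deriving one cut in polynomially many steps

Theorem 6 constructs the whole hull. Often only one inequality is wanted, such as the objective bound over $P^S$. This can be reached much faster if its left-hand side appears as a row of the system.

Each cut below tightens one coefficient of that row, as in coefficient strengthening [2]. The cuts turn out to be steps of the discrete Newton method, and we bound their number with the inequality used for that method by Radzik [18].

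**Theorem 10.** *Let $P$ be a nonempty rational polytope, $S$ a rational split, and $z$ a rational affine function with $z\le0$ on $P^S$. Append the redundant inequality $z\le z^*:=\max_Pz$ to the system. One can then compute, in polynomial time, a sequence of vertex cuts from $S$ after which $z\le0$ is implied.*

*Proof.* In this proof, $P$ always denotes the original polytope. We may assume $z^*>0$, so $z^*$ is attained at some $\bar x\in\operatorname{int}S$. By Lemma 3, we may also assume that $F_0$ and $F_1$ are nonempty. Let $\alpha_0,\beta_0\le0$ be the maxima of $z$ on $F_0$ and $F_1$.

Every inequality we add has the form
$$c:=\alpha(1-y)+\beta y-z\ge0,$$
starting from $\alpha=\beta=z^*$. Neither parameter will increase, so within $S$ the latest inequality implies the earlier ones. For the same reason, $c(\bar x)\le0$ throughout. Validity gives $\alpha\ge\alpha_0$ and $\beta\ge\beta_0$.

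Suppose $\alpha>\alpha_0$. Then $c>0$ on $F_0$. The convex set $P\cap\{c=0\}$ misses $F_0$, and it meets $\operatorname{int}S$ on a segment from $F_0$ to $\bar x$. Hence the minimum $t$ of $y$ on this set lies in $(0,1)$. An optimal basis within the hyperplane $c=0$ gives a set $J$ of $n-1$ original inequalities with
$$y-t=\sum_{j\in J}\mu_js_j-\kappa c,\qquad\mu\ge0. \tag{4}$$
Evaluating (4) on $F_0$ shows that $\kappa>0$.

The inequalities in $J$ together with $c\ge0$ form a basis. Its apex $v$ lies in $P\cap S$ and has $c(v)=0$, so it satisfies all cuts added so far. By Lemma 2, the vertex cut is $\kappa c\ge t(1-y)$. It leaves $\beta$ unchanged and replaces $\alpha$ with
$$\alpha'=\alpha-t/\kappa.$$
By (4), $\alpha'$ is the value of $z$ at the unique point where $y=0$ and all of $J$ is tight. Its encoding length is therefore bounded by a polynomial in the input length, independently of the number of steps taken. The same then holds for $t$ and $\kappa$ at every step.

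Let primes mark the next step, if there is one. Its identity (4) shows that $y-t'+\kappa'c'\ge0$ on $P$. At $v$ we have $y=t$ and $c'=-t(1-t)/\kappa$, so
$$\frac{t'}t+(1-t)\frac{\kappa'}\kappa\le1.$$
With $a:=t/(1-t)$ and $d:=\kappa/(1-t)$, this is equivalent to $a'/a+d'/d\le1$. Hence $a'd'\le ad/4$. Since $ad$ is always a positive rational of polynomial encoding length, we reach $\alpha=\alpha_0$ in polynomially many steps.

Now exchange the roles of $y$ and $1-y$, and lower $\beta$ to $\beta_0$ in the same way. The final cut implies $z\le0$ within $S$, and $z\le0$ already holds on the rest of $P$. Each step solves one linear program. ∎

A *split-cut proof* is a list of rational inequalities with associated rational splits. Each inequality is valid for $Q^S$, where $Q$ is defined by $P$ and the earlier inequalities.

**Corollary 11.** *Every split-cut proof can be converted in polynomial time into a sequence of redundant inequalities and shortened cuts after which all its inequalities are implied.*

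*Proof.* Treat the lines of the proof in order, using Theorem 10, but stop $\alpha$ and $\beta$ at $0$. A step stopped in this way is a convex combination of the vertex cut and the basis inequality $c\ge0$, so it is a shortened cut. After each line, the polytope is described by the previous description and at most one more inequality. That inequality is either the line itself or a side of its split. Encoding lengths therefore do not accumulate. ∎

## 5 Recursion for general convex sets

### 5.1 Convergence of shortened cuts

For a general set $S$, there need be no boundary faces on which to anchor the cuts. Shortening lets us anchor them at a vertex $v$ instead. We cut at the neighbors of $v$ with hyperplanes through $v$, until the cone at $v$ is sharp enough to give a deep cut. This step was suggested by the distance 1 activations and tilted hyperplanes of [13].

**Theorem 12.** *Let $P$ be a polytope, $S$ a closed convex set, and $\varepsilon>0$. Some finite sequence of shortened cuts from $S$ leaves only points within distance $\varepsilon$ of $P^S$. If $P\subseteq\operatorname{int}S$, some such sequence makes $P$ empty.*

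The second statement gives a terminating pure cutting-plane method based on Tuy's concavity cuts [19]. Porembski [17] obtained termination by deepening those cuts, whereas here they are made shallower.

A *$\delta$-cut* is an inequality of the form (1), from a feasible basis, with any steps satisfying $0<\tau_j\|r^j\|\le\delta$.

**Lemma 13.** *Let $P\subseteq\mathbb R^n$ be a polytope, $f:\mathbb R^n\to\mathbb R$ a convex function, and $\delta>0$. There is a finite sequence of $\delta$-cuts, with $f>0$ at every apex used, after which $f\le1$ on the remaining, possibly empty, polytope.*

*Proof.* We use induction on $n$. If $n=1$, repeatedly cut a length $\delta$ off an endpoint at which $f>1$.

Let $n\ge2$, and let $P$ lie in the ball of radius $R$ about the origin. Decrease $\delta$ so that $f$ changes by less than $1/2$ between points of $P$ at distance at most $\delta$. As long as $\max_Pf>1$, we perform the following *stage*.

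*Choosing a vertex.* Let $v$ maximize $f(x)+\|x\|^2/(2R^2)$ over the current $P$. Then $v$ is a vertex and $f(v)>1/2$. If $\xi$ is a subgradient of this function at $v$, then
$$-\xi^\top(x-v)\ge\|x-v\|^2/(2R^2)\quad\text{for all }x\in P.$$
These subgradients are bounded on the original polytope. Hence there is a constant $\gamma>0$, the same for all stages, and a unit vector $e$ such that
$$e^\top(x-v)\ge\gamma\|x-v\|^2\quad\text{for all }x\in P. \tag{5}$$
(If $\xi=0$, then $P=\{v\}$ and any $e$ will do.)

Consider the vertex figure
$$V:=\{d:\ e^\top d=1,\ \ s_j(v+d)\ge0\text{ for all }j\text{ tight at }v\}.$$
By (5), it is a polytope in a space of dimension $n-1$. For $d\in V$, the ray from $v$ in direction $d$ leaves $P$ at a point $u\neq v$, and (5) gives $\|u-v\|\le1/(\gamma\|d\|)$. Put $\rho:=1/(\gamma\delta)$. If $\|d\|>\rho$, then $\|u-v\|<\delta$, and so $f(u)>0$.

*Lifting cuts from the vertex figure.* For each inequality $h\ge0$ that is not tight at $v$, write
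$$h(v+x)=h(v)(1-b_h^\top x),\qquad \pi_h(d):=v+\frac d{b_h^\top d}.$$
The set $V_h:=\{d\in V:b_h^\top d\ge1/\delta\}$ is compact, and there are finitely many $h$. We can therefore choose $\delta'>0$ such that
$$d\in V_h,\ \ \|d'-d\|\le\delta'\quad\Longrightarrow\quad b_h^\top d'>0\ \text{ and }\ \|\pi_h(d')-\pi_h(d)\|\le\delta.$$

Take a $\delta'$-cut of $V$ whose apex $d$ has $\|d\|>\rho$. Let $N'$ be its basis, and let $d^j$, $j\in N'$, be the points where it meets the rays. Let $u$ be the exit point in direction $d$, and let $h$ be an inequality that blocks the ray there. Then $u=\pi_h(d)$. Also $d\in V_h$, since $\|u-v\|<\delta$ and $\|d\|\ge1$.

The set $N'\cup\{h\}$ is a feasible basis of $P$ with apex $u$. Its rays point from $u$ to $v$ and to the points $\pi_h(d^j)$. The cut through these $n$ points is thus a $\delta$-cut. It is tight at $v$ and induces the given cut on $V$.

Lifted cuts create no new inequalities that are slack at $v$, so the same $\delta'$ serves for all of them. Apply the induction hypothesis to $V$, with step bound $\delta'$ and the function $\|d\|-\rho$, and lift every cut. Afterwards $\|d\|\le\rho+1$ on $V$. With $\eta:=1/(\rho+1)$, every direction $x$ of the tangent cone at $v$ satisfies $e^\top x\ge\eta\|x\|$.

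*Cutting the vertex.* By Farkas' lemma, the cone generated by the linear parts of the inequalities tight at $v$ contains the ball of radius $\eta$ about $e$. Inscribe a regular cross-polytope in this ball. By Carathéodory's theorem, at most $2n^2$ of the linear parts suffice to generate its vertices. The cross-polytope is then covered by at most $2^{2n^2}$ cones spanned by independent subsets of them.

One of these cones, coming from a feasible basis $N$ at $v$, contains at least a fraction $2^{-2n^2}$ of its volume. The volume of a convex body is at most its inradius times its surface area, and surface area is monotone under inclusion. So this cone contains a ball of radius $\eta'$ about some $w$ with $\|w\|\le2$, where $\eta'>0$ depends only on $n$ and $\eta$. It follows that $w^\top x\ge\eta'\|x\|$ on $C_N-v$.

End the stage with the $\delta$-cut from $N$ in which every step has length $\delta$. Each remaining point $x$ satisfies $w^\top(x-v)\ge\eta'\delta$, and so $\|x-v\|\ge\eta'\delta/2$.

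The vertices chosen in different stages are therefore at mutual distance at least $\eta'\delta/2$. Since $P$ is bounded, there are finitely many stages. ∎

*Proof of Theorem 12.* If $P^S=\emptyset$, let $f\equiv2$. Otherwise, let $f(x)=(2/\varepsilon)\operatorname{dist}(x,P^S)-1$. The compact set $\{x\in P:f(x)\ge0\}$ lies in $\operatorname{int}S$, and so does its $\delta$-neighborhood for some $\delta>0$. Every cut supplied by Lemma 13 is then a shortened cut from $S$, and the final bound $f\le1$ gives the conclusion. ∎

### 5.2 A GIC that recursion cannot reach

The tolerance in Theorem 12 cannot be removed, even if infeasible bases and other cut-generating sets are allowed. The following example is modeled on that of Cook, Kannan, and Schrijver [8]. Let
$$X:=\{(x,z)\in\mathbb Z^3\times\mathbb R:\ x_1+x_2+x_3\text{ is odd}\},$$
which is an affine image of $\mathbb Z^3\times\mathbb R$. Let
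$$P:=\{(x,z):z\ge0,\ |x_i|+z\le1\text{ for }i=1,2,3\},\qquad S:=[-1,1]^3\times\mathbb R.$$
The interior of $S$ misses $X$. The edges leaving the apex of $P$ meet the boundary of $S$ at the vertices of $K:=[-1,1]^3\times\{0\}$, which belong to $X$. Full activation therefore gives the GIC $z\le0$.

**Proposition 14.** *Starting from this $P$, add finitely many cuts, each valid for $X\cap C$, where $C$ is a cone defined by four independent inequalities valid for the current polytope. The resulting polytope contains a point with $z>0$.*

*Proof.* We show inductively that the polytope contains $K$ and a point $(0,\varepsilon)$ with $\varepsilon>0$. A valid inequality that is tight at the center of a facet of $K$ is tight on that facet. If it is tight at two of the six centers, then it vanishes on $K$ and is a positive multiple of $z\ge0$.

Hence some center $(e,0)$ strictly satisfies every inequality defining $C$, other than $z\ge0$. For small $\eta>0$, the point $(e,\eta)$ then lies in $X\cap C$, as do the vertices of $K$. The new cut is thus valid for $K$ and for $(0,\eta/2)$, the midpoint of $(e,\eta)$ and $(-e,0)$. The point $(0,\min(\varepsilon,\eta/2))$ survives. ∎

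## 6 Summary

For split disjunctions, neither hyperplane activation nor infeasible bases yield an inequality that vertex cuts cannot eventually imply. In particular, GMI cuts from feasible tableaux generate every bounded mixed 0-1 hull. The vertices we use are generally not optimal for the objective, so these results do not assert convergence of the usual cutting loop. They show that, for splits, any failure of that loop to match GICs is due to its choice of vertices and bases. For general convex sets, shortened cuts match activation in the limit, and Proposition 14 shows that exact agreement can fail.

Two questions remain. We do not know whether Theorem 10 holds without the redundant row, or whether Theorem 12 holds without shortening.
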